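# Sharp Rates for Federated Averaging with Partial Participation beyond the ABC Variance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Federated Averaging (FedAvg) on smooth nonconvex objectives, with $S$ of $n$ clients sampled per round, $Q$ local updates and $T$ rounds. Wang, Huang, Johansson and Pu recently proved a stationarity bound under the ABC condition, which allows the gradient variance to grow linearly with the local objective gap. We allow arbitrary growth and show that unmodified FedAvg keeps its leading $1/\sqrt{ST}$ rate for the expected smallest squared gradient norm. Under the ABC condition, we improve their bound in their own stationarity measure and prove that the new rate is optimal for FedAvg in all parameters. If the variance grows like the $p$-th power of the gap, a further term of order $S^{(p-1)/(2p)}T^{-(p+1)/(2p)}$ appears. We show that this term is unavoidable, so sampling more clients can make FedAvg slower.

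## I. Introduction

In federated learning, $n\ge2$ clients holding private objectives $f_i:\mathbb R^d\to\mathbb R$ work with a server to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$
The standard method is FedAvg [2]. In each round, $S$ random clients take $Q$ stochastic gradient steps from the server model, and their results are averaged.

Classical analyses assume bounded variance and bounded gradient dissimilarity (BGD). Wang, Huang, Johansson and Pu [1] dispensed with both. They assume only $L$-smooth, lower bounded objectives and the ABC condition [3], [4],
$$\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le D+C_0[f_i(x)-f_i^\star],\tag{1}$$
where stars denote infima. Let $\Delta$ bound $f(x_0)-f^\star$, and let $\sigma$ bound the heterogeneity measure $\sigma_f^\star:=f^\star-\frac1n\sum_if_i^\star$. Put $H:=\Delta+\sigma$ and $I_S:=(n-S)/(n-1)$. For a noise level $V$, define
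$$R_0:=\sqrt{\frac{L\Delta V}{SQT}}+L\sqrt{\frac{\Delta HI_S}{ST}},\qquad R_1:=\left(\frac{L^2\Delta^2(LH+V/Q)}{T^2}\right)^{1/3}.\tag{2}$$
With $V=D+C_0H$, their main result [1, Theorem 2] reads
$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\left(R_0+R_1+\Big(\frac{L^2\Delta^2C_0H}{T^2}\Big)^{1/3}+\frac{C_0\Delta}{T}\right).\tag{3}$$

Two questions remain. One is whether (3) is sharp. The other is whether linear growth is needed at all: even the Huber loss with multiplicative noise $\pm x$ violates (1). Huang, Li and Pu [4] noted that it was unclear how to obtain complexity bounds under more general variance models.

We address both questions. The obstacle is that a single unlucky client can reach a region of very large variance, diverge within one round, and carry the server with it. The iterates may then have no second moment, so the usual recursion for $\mathbb E[f(x_t)-f^\star]$ is unavailable. We instead bound the probability of such an escape in each round and weight it by the smallest squared gradient norm seen so far. Table I summarizes the results.

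**Table I.** Rates of FedAvg under partial participation without BGD. The term $R_2$ is defined in (11).

| Paper | Variance growth | Measure | Rate | Matching lower bound |
|---|---|---|---|---|
| [1] | linear | $\min\mathbb E$ | (3) | no |
| This work | linear | $\min\mathbb E$ | $R_0+R_1$ | Theorem 3 |
| This work | power $p>1$ | $\mathbb E\min$ | $R_0+R_1+R_2$ | Theorem 3 |
| This work | arbitrary | $\mathbb E\min$ | $R_0+o(T^{-1/2})$ | not claimed |

### A. Related Works

Nonconvex FedAvg was analyzed under BGD-type conditions in [5]–[7]. The ABC analysis for full participation is due to [4], and [1] extends it to client sampling. These two papers are closest to ours.

For single-machine SGD, Patel and Zhang [8] prove asymptotic results under very general noise. Fazla et al. [9] and Wu [10] obtain sharp rates for variance that is quadratic in $\|x-x_0\|$. That model neither contains ours nor is contained in it. Stopping an analysis at the exit from a sublevel set is a known route to guarantees in probability [10], [11], and clipped methods have been analyzed under local assumptions [12]. We use the stopping idea, but obtain an unconditional bound in expectation, with local updates and without clipping.

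Lower bounds for convex FedAvg appear in [6], [13], [14]. Nonconvex lower bounds under bounded variance are known for general algorithms [15], for SGD [16] and for a variant of SCAFFOLD [17]. In particular, the necessity of the term $\sqrt{L\Delta D/(SQT)}$ in high dimension follows from [15]. We borrow from [15] the device of an oracle that is usually misleading and restores unbiasedness through a rare outcome.

### B. Main Contribution

First, we prove a finite-time bound for FedAvg assuming only that the variance is bounded on each sublevel set (Theorem 2). We know of no earlier rate for FedAvg in this generality. The bound concerns $\mathbb E\min_t\|\nabla f(x_t)\|^2$. Theorem 1 shows that the minimum and the expectation cannot be exchanged under any superlinear growth.

Second, under (1) we remove the last two terms of (3), with the same algorithm, assumptions and measure (Corollary 1). For $Q\ge2$, no constant stepsize and no deterministic schedule bounded by $1/(LQ)$ improves the resulting rate (Theorem 3).

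Third, we determine the worst-case rate under polynomial growth, when the clients' gaps are comparable and $Q\gtrsim\log\log(ST)$. This rate is not monotone in $S$.

## II. FedAvg under Arbitrary Variance Growth: Algorithm and Preliminary Analysis

### A. Algorithm and Virtual Trajectories

Start from a deterministic point $x_0$. In round $t$, FedAvg draws a set $\mathcal S_t$ of $S$ clients and computes
$$x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tg_i(x_{i,t}^\ell;\xi_{i,t}^\ell)\quad(0\le\ell<Q),\qquad x_{t+1}=\frac1S\sum_{i\in\mathcal S_t}x_{i,t}^Q.$$
As in [1], [5], we define the local trajectories for all clients. Those of the unsampled clients are virtual.

Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it. Let $\mathcal F_t^\ell$ be generated by $\mathcal F_t$ and all samples $\xi_{i,t}^k$ with $k<\ell$.

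### B. Assumptions

Write $u_i:=f_i-f_i^\star$ and $F:=f-f^\star$, so that $\frac1n\sum_iu_i=F+\sigma_f^\star$.

**Assumption 1.** Every $f_i$ has an $L$-Lipschitz gradient and a finite infimum.

**Assumption 2.** There are $D\ge0$ and a nondecreasing function $C:[0,\infty)\to[0,\infty)$ such that, at $x=x_{i,t}^\ell$,
$$\mathbb E[g_i(x;\xi_{i,t}^\ell)\mid\mathcal F_t^\ell]=\nabla f_i(x),\qquad \mathbb E\big[\|g_i(x;\xi_{i,t}^\ell)-\nabla f_i(x)\|^2\mid\mathcal F_t^\ell\big]\le D+C(u_i(x))\,u_i(x).$$
Given $\mathcal F_t^\ell$, the samples $\xi_{1,t}^\ell,\dots,\xi_{n,t}^\ell$ are independent.

**Assumption 3.** The set $\mathcal S_t$ is uniform among the $S$-subsets of $\{1,\dots,n\}$ and independent of $\mathcal F_t^Q$.

For $C\equiv C_0$ these are the assumptions of [1]. In general, Assumption 2 places no limit on growth. If the variance is at most $\mathcal V(u)$ on $\{u_i\le u\}$ for a finite nondecreasing $\mathcal V$, take $D=\mathcal V(1)$ and $C=\mathcal V$.

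Throughout, $\Delta>0$. Let $X:=\{x:F(x)\le2\Delta\}$, and let $G>0$ be any number such that $u_i\le G$ on $X$ for all $i$. The choice $G=2nH$ is always admissible. Set
$$V:=D+C(4G)H,\qquad v:=\frac{V}{SQ}+\frac{I_SLH}{S},\qquad w:=\frac VQ+LH.\tag{4}$$

### C. Stationarity Measure and a Counterexample beyond the ABC Condition

The measure $\min_t\mathbb E\|\nabla f(x_t)\|^2$ cannot be controlled once $C$ is unbounded.

**Theorem 1.** Let $Q\ge2$, and let $C$ be nondecreasing, unbounded and positive on $(0,\infty)$. There is an instance of Assumptions 1–3 with $f_i(x)=Lx^2/2$ such that, for all positive deterministic stepsizes, $\mathbb E|f'(x_t)|^2=\infty$ for every $t\ge1$.

*Proof.* For $k\ge1$, pick $b_k\ge1$ with $C(b_k)\ge2^k$. Let $\xi$ be uniform on $\{b_k\le|\xi|\le2b_k\}$ with probability $2^{-k}/(8b_k^2)$, and uniform on $[-\frac12,\frac12]$ with the remaining probability. Then $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $\mathbb E[\xi^2C(|\xi|)]=\infty$.

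Take $x_0\ne0$ and $g_i(x;\xi)=Lx+\xi\sqrt{\Lambda(x)}$ with independent samples, where $\Lambda(x):=C(Lx^2/2)Lx^2/2$. Since $\xi$ has a density, all iterates are nonzero almost surely.

Given $\mathcal F_t^{Q-2}$, the iterate $x_{i,t}^{Q-1}$ is therefore a nonconstant affine function of a copy of $\xi$. For large $|\xi|$ its gap is at least $c\xi^2\ge|\xi|$, with $c>0$. Hence $\mathbb E\Lambda(x_{i,t}^{Q-1})=\infty$. Conditioning on $\mathcal F_t^{Q-1}$ and $\mathcal S_t$ now gives
$$\mathbb Ex_{t+1}^2\ge\frac{\alpha_t^2\,\mathbb E\xi^2}{Sn}\sum_i\mathbb E\Lambda(x_{i,t}^{Q-1})=\infty.\qquad\square$$

### D. Preliminary Analysis

Lemma 1 collects facts about smooth functions. Lemma 2 controls one client during one round. Lemma 3 combines the clients into descent inequalities for two potentials.

For $0\le b_1<b_2$, define
$$\Gamma_{b_1,b_2}(u):=\int_{-\infty}^u\min\Big\{1,\frac{(s-b_1)_+}{b_2-b_1}\Big\}\,ds.$$

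**Lemma 1.** Let $q\ge0$ be $\lambda$-smooth. Then $\|\nabla q\|^2\le2\lambda q$, the function $\sqrt q$ is $\sqrt{\lambda/2}$-Lipschitz, and $\Gamma_{b_1,b_2}\circ q$ is $\lambda\big(1+\frac{2b_2}{b_2-b_1}\big)$-smooth.

*Proof.* See Appendix A.

Fix a level $U\ge4G$. If $C$ is constant, we also allow $U=\infty$. Take a constant stepsize satisfying
$$\alpha\le\min\Big\{\frac1{8QL},\ \frac1{\sqrt{32QLC(U)}}\Big\},\tag{5}$$
and put $\gamma:=\alpha Q$ and $a:=\alpha^2QL$.

For the analysis only, we switch off a client's noise once its gap exceeds $U$. In round $t$, let
$$\delta_i^\ell:=\big[g_i(x_{i,t}^\ell;\xi_{i,t}^\ell)-\nabla f_i(x_{i,t}^\ell)\big]\,\mathbf 1\{u_i(x_{i,t}^k)\le U\text{ for all }k\le\ell\},$$
$$\hat x_i^0:=x_t,\qquad\hat x_i^{\ell+1}:=\hat x_i^\ell-\alpha\big(\nabla f_i(\hat x_i^\ell)+\delta_i^\ell\big),\qquad\hat x_{t+1}:=\frac1S\sum_{i\in\mathcal S_t}\hat x_i^Q.$$
The trajectories $\hat x_i^\ell$ and $x_{i,t}^\ell$ agree up to and including the first index at which the gap exceeds $U$. Let $\mathcal B_{i,t}$ be the event that there is such an index $\ell<Q$, and let $\mathcal B_t:=\bigcup_{i\in\mathcal S_t}\mathcal B_{i,t}$. Outside $\mathcal B_t$ we have $\hat x_{t+1}=x_{t+1}$.

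Call round $t$ *regular* if $x_t\in X$, or if $C$ is constant and $U=\infty$.

**Lemma 2.** Let Assumptions 1–2 and (5) hold, and put $s_i^2:=D+C(4G)u_i(x_t)$. In a regular round,
$$\sum_{\ell<Q}\mathbb E_t\|\delta_i^\ell\|^2\le8Qs_i^2,\qquad \mathbb E_t\max_{\ell\le Q}\|\hat x_i^\ell-x_t\|^2\le84\gamma^2\Big(Lu_i(x_t)+\frac{s_i^2}Q\Big),\qquad \mathbb P_t(\mathcal B_{i,t})\le\frac{128as_i^2}U.$$

*Proof.* See Appendix B.

The possibly huge number $C(U)$ enters only through the stepsize condition. None of the three estimates contains it. Now define
$$Z:=\Gamma_{\Delta,2\Delta}\circ F,\qquad\mathcal E:=200(\gamma Lv+\gamma^2L^2w),\qquad\rho_t:=\max\{1,F(x_t)/\Delta\}.$$
The potential $Z$ detects exits from $X$. It is nonnegative, vanishes at $x_0$, and is at least $\Delta/2$ outside $X$.

**Lemma 3.** Let Assumptions 1–3 and (5) hold. In a regular round,
$$\mathbb E_tF(\hat x_{t+1})\le F(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2+\tfrac12\rho_t\gamma\mathcal E,\tag{6}$$
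$$\mathbb E_tZ(\hat x_{t+1})\le Z(x_t)+\tfrac12\rho_t\gamma\mathcal E,\tag{7}$$
$$\mathbb P_t(\mathcal B_t)\le128\rho_tSaV/U.\tag{8}$$

*Proof.* See Appendix C.

## III. Main Results

We give the general upper bound, specialize it to power growth, and then state the lower bound. The notation $\mathcal O$ hides numerical constants, and $\mathcal O_p$ hides constants depending only on $p$.

**Theorem 2.** Let Assumptions 1–3 hold, let $V$ be as in (4), and let $U\ge4G$. For every stepsize satisfying (5) and every $T\ge1$,
$$\mathbb E\min_{t<T}\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\alpha QT}+12\,\mathcal E+\frac{1024\,\alpha LVS\Delta}{U}.\tag{9}$$
In particular, let $\beta\in(0,1]$ and set
$$\kappa:=C(U)+\frac{STV}U,\qquad R:=R_0+R_1+\frac\Delta T\sqrt{\frac{L\kappa}Q},\qquad\alpha:=\frac{\sqrt\beta\,\Delta}{30\,QTR}.\tag{10}$$
Then (5) holds, and:

1. $\mathbb E\min_{t<T}\|\nabla f(x_t)\|^2=\mathcal O(R/\sqrt\beta)$.
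2. There is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\beta$ and $\mathbb E\big[\mathbf 1_\Omega\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\big]=\mathcal O(R/\sqrt\beta)$.
3. If $C$ is constant and $U=\infty$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O(R/\sqrt\beta)$.

*Proof.* See Appendix D.

**Remark 1.** For parts 1 and 3 one takes $\beta=1$. Part 2 covers the usual output rule, a uniformly random iterate. For any function $C$, we can let $U\to\infty$ so slowly that $C(U)=o(T)$. With the other parameters fixed, $\kappa=o(T)$ and $R=R_0+o(T^{-1/2})$. The leading term thus depends on the variance only at gaps up to $4G$. For example, the theorem applies to the Huber loss with noise $\pm e^{|x|}$.

Now let $C(u)=C_0u^{p-1}$ with $p\ge1$, so that the variance is at most $D+C_0u_i^p$. Put $V_p:=D+C_0H^p$, evaluate (2) at $V=V_p$, and define
$$R_2:=\Delta\sqrt{\frac LQ}\;C_0^{\frac1{2p}}\,(SV_p)^{\frac{p-1}{2p}}\,T^{-\frac{p+1}{2p}},\qquad\mathcal R_p:=\min\{L\Delta,\ R_0+R_1+R_2\}.\tag{11}$$
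We say that the gaps are *comparable* if $G=50H$ is admissible.

**Corollary 1.** Let Assumptions 1–3 hold with $C(u)=C_0u^{p-1}$.

1. If $p=1$, then $\mathcal R_1\le2\min\{L\Delta,R_0+R_1\}$, and a constant stepsize gives $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O(\mathcal R_1)$.
2. If $p>1$ and the gaps are comparable, a constant stepsize gives $\mathbb E\min_{t<T}\|\nabla f(x_t)\|^2=\mathcal O_p(\mathcal R_p)$. Without comparability, this holds with $V_p$ replaced by $D+C_0n^{p-1}H^p$.

*Proof.* See Appendix E.

**Remark 2.** Part 1 implies (3), and the gain can be arbitrarily large. Take $D=\sigma=0$, $C_0=QL$ and $S\ge T^{1/3}$. Then (3) is of order $L\Delta(Q^{1/3}T^{-2/3}+Q/T)$, which says nothing for $T\le Q$. Our bound is $\mathcal O(L\Delta T^{-2/3})$ for every $Q$.

**Theorem 3.** For every $p\ge1$ there are constants $c_p,Q_p>0$ with the following property. Fix $L,\Delta>0$, $\sigma,C_0,D\ge0$, $n\ge2$, $1\le S\le n$, $T\ge1$ and $Q\ge2$. If $p>1$, assume also that $Q\ge Q_p\ln\ln(16ST)$. Let the stepsizes be positive and deterministic, and either constant or bounded by $1/(LQ)$.

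Then there is an instance of Assumptions 1–3 on $\mathbb R^3$, with $C(u)=C_0u^{p-1}$, $F(x_0)\le\Delta$, $\sigma_f^\star\le\sigma$ and comparable gaps, such that
$$\mathbb P\Big(\min_{t<T}\|\nabla f(x_t)\|^2\ge c_p\mathcal R_p\Big)\ge\frac1{32}.$$
The oracle samples are i.i.d. if $p=1$ or the stepsize is constant.

*Proof.* See Appendix F.

Since $\min\mathbb E\ge\mathbb E\min$, Theorem 3 matches part 1 of Corollary 1, and it matches part 2 for comparable gaps.

**Remark 3.** The term $R_2$ is at most the noise term of $R_0$ exactly when
$$T\ge S^{2p-1}\,C_0\Delta^p/V_p.$$
For $p>1$ it increases with $S$, because each additional client is another chance for a local run to diverge. For instance, let $p=3$, $D=\sigma=0$ and $C_0\Delta^2=QL$. The worst-case rate is then of order
$$L\Delta\min\{1,\ (ST)^{-1/2}+S^{1/3}T^{-2/3}\}.$$
It is smallest at $S\asymp T^{1/5}$, and no progress is guaranteed once $S\ge T^2$. Local updates cause this effect: for $Q=1$ the event $\mathcal B_t$ is empty in regular rounds, and the last term of (9) disappears.

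## IV. Conclusion

FedAvg with partial participation finds stationary points at the leading rate $1/\sqrt{ST}$ however fast the variance grows with the objective gap. Under the ABC condition, its worst-case rate with a tuned constant stepsize and $Q\ge2$ is $\min\{L\Delta,R_0+R_1\}$ up to numerical constants. Polynomial growth adds one term, which increases with the number of sampled clients. Our lower bounds do not cover adaptive stepsizes, and for $p>1$ we have not determined the exact dependence on $n$ when the gaps are not comparable.

## Appendix: Proofs

### A. Proof of Lemma 1

The descent lemma at $x-\nabla q(x)/\lambda$ gives $\|\nabla q(x)\|^2\le2\lambda q(x)$. With $r=\|x'-x\|$, it then gives
$$q(x')\le q(x)+\sqrt{2\lambda q(x)}\,r+\tfrac\lambda2r^2=\big(\sqrt{q(x)}+\sqrt{\lambda/2}\,r\big)^2.$$
Finally, the map $\Gamma_{b_1,b_2}'(q)\nabla q$ is locally Lipschitz. Along any unit-speed line, its derivative has norm at most $\lambda+\|\nabla q\|^2\mathbf 1\{q\le b_2\}/(b_2-b_1)$ almost everywhere. The first claim bounds this as required. $\square$

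### B. Proof of Lemma 2

Write $u=u_i(x_t)$, $u^\ell=u_i(\hat x_i^\ell)$, and
$$r=\max_{\ell\le Q}\|\hat x_i^\ell-x_t\|,\qquad M=\max_{\ell\le Q}\Big\|\sum_{k<\ell}\delta_i^k\Big\|.$$
Summing the recursion gives $r\le\gamma\sqrt{2Lu}+\gamma Lr+\alpha M$. Since $\gamma L\le1/8$,
$$r\le\tfrac87\big(\gamma\sqrt{2Lu}+\alpha M\big).\tag{12}$$
Lemma 1 then yields $\sqrt{u^\ell}\le\frac87\sqrt u+\frac87\sqrt{L/2}\,\alpha M$. If $u^\ell>4u$, the first term on the right is below $\frac47\sqrt{u^\ell}$. Therefore
$$u^\ell>4u\quad\Longrightarrow\quad u^\ell\le4L\alpha^2M^2.\tag{13}$$

Let $\Sigma=\sum_{\ell<Q}\mathbb E_t\|\delta_i^\ell\|^2$. It is finite: for $U<\infty$ each term is at most $D+C(U)U$, and for constant $C$ this follows by induction on $\ell$. Doob's $L^2$ inequality gives $\mathbb E_tM^2\le4\Sigma$.

While the noise is switched on, $u^\ell\le U$. Splitting according to whether $u^\ell\le4u$ and using (13), the conditional variance of $\delta_i^\ell$ is at most
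$$D+4C(4G)u+4C(U)L\alpha^2M^2.$$
Taking expectations and summing gives $\Sigma\le4Qs_i^2+16aC(U)\Sigma$. By (5), $16aC(U)\le1/2$. Hence $\Sigma\le8Qs_i^2$ and $\mathbb E_tM^2\le32Qs_i^2$.

By (12), $\mathbb E_tr^2\le\frac{128}{49}(2\gamma^2Lu+32\alpha^2Qs_i^2)$, which proves the second estimate. On $\mathcal B_{i,t}$ some $u^\ell$ exceeds $U\ge4u$, so $4L\alpha^2M^2>U$ by (13). Markov's inequality proves the third. $\square$

### C. Proof of Lemma 3

We have $\frac1n\sum_iu_i(x_t)\le\rho_tH$ and $\frac1n\sum_is_i^2\le\rho_tV$. Each client is sampled with probability $S/n$, independently of its trajectory. A union bound and Lemma 2 give (8).

Write $\hat x_{t+1}=x_t-\gamma(\nabla f(x_t)+e_1+e_2+e_3)$, where
$$e_1=\frac1S\sum_{i\in\mathcal S_t}\nabla f_i(x_t)-\nabla f(x_t),\qquad e_2=\frac1{SQ}\sum_{i\in\mathcal S_t}\sum_{\ell<Q}\delta_i^\ell,$$
$$e_3=\frac1{SQ}\sum_{i\in\mathcal S_t}\sum_{\ell<Q}\big[\nabla f_i(\hat x_i^\ell)-\nabla f_i(x_t)\big].$$
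The variance formula for sampling without replacement and Lemma 1 give
$$\mathbb E_t\|e_1\|^2=\frac{I_S}{Sn}\sum_i\|\nabla f_i(x_t)-\nabla f(x_t)\|^2\le\frac{2\rho_tI_SLH}S.$$
Given $\mathcal F_t$ and $\mathcal S_t$, the $\delta_i^\ell$ are centered and pairwise orthogonal. So $e_2$ is centered and orthogonal to $e_1$, and $\mathbb E_t\|e_2\|^2\le8\rho_tV/(SQ)$ by Lemma 2. Jensen's inequality, smoothness and Lemma 2 give $\mathbb E_t\|e_3\|^2\le84\rho_t\gamma^2L^2w$.

Let $\bar x:=\mathbb E_t\hat x_{t+1}=x_t-\gamma(\nabla f(x_t)+\mathbb E_te_3)$. Since $\gamma L\le1$, the descent lemma gives
$$F(\bar x)\le F(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2+\tfrac\gamma2\|\mathbb E_te_3\|^2\le F(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2+42\rho_t\gamma^3L^2w.$$
Because $\Gamma_{\Delta,2\Delta}$ is nondecreasing and 1-Lipschitz, it follows that $Z(\bar x)\le Z(x_t)+42\rho_t\gamma^3L^2w$. Moreover, as $\gamma L\le1/8$,
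$$\tfrac L2\mathbb E_t\|\hat x_{t+1}-\bar x\|^2\le L\gamma^2\big(\mathbb E_t\|e_1+e_2\|^2+\mathbb E_t\|e_3\|^2\big)\le\rho_t\gamma\,(8\gamma Lv+11\gamma^2L^2w).$$
Every $\lambda$-smooth function $q$ satisfies $\mathbb E_tq(\hat x_{t+1})\le q(\bar x)+\frac\lambda2\mathbb E_t\|\hat x_{t+1}-\bar x\|^2$. Apply this to $F$ with $\lambda=L$, and to $Z$ with $\lambda=5L$ (Lemma 1). Since $42+5\cdot11\le100$, we obtain (6) and (7). $\square$

### D. Proof of Theorem 2

Put $\Phi_t=\|\nabla f(x_t)\|^2$, $m_t=\min_{s\le t}\Phi_s$ and $P=256SaV/U$. Let $\mathcal J_t=\{\hat x_{t+1}\notin X\}$, and say that round $t$ *fails* on $\mathcal B_t\cup\mathcal J_t$. If no round before $t$ fails, then $x_t\in X$, so round $t$ is regular and $\rho_t\le2$.

**Proof of (9).** Let $\mathcal A_t\in\mathcal F_t$ be the event that no round before $t$ fails and $m_t>4\mathcal E$. These events decrease, and $x_{t+1}=\hat x_{t+1}$ on $\mathcal A_{t+1}$. By (6),
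$$\mathbb E[\mathbf 1_{\mathcal A_{t+1}}F(x_{t+1})]\le\mathbb E[\mathbf 1_{\mathcal A_t}F(\hat x_{t+1})]\le\mathbb E\big[\mathbf 1_{\mathcal A_t}\big(F(x_t)-\tfrac\gamma4\Phi_t\big)\big].$$
Telescoping gives
$$\sum_t\mathbb E[\mathbf 1_{\mathcal A_t}m_t]\le\sum_t\mathbb E[\mathbf 1_{\mathcal A_t}\Phi_t]\le4\Delta/\gamma.\tag{14}$$

The events $\mathcal A_{t+1}$ and $\mathcal A_t\cap\mathcal J_t$ are disjoint subsets of $\mathcal A_t$, and $m_{t+1}\le m_t$. Hence
$$\mathbf 1_{\mathcal A_{t+1}}m_{t+1}Z(x_{t+1})+\tfrac\Delta2\mathbf 1_{\mathcal A_t\cap\mathcal J_t}m_t\le\mathbf 1_{\mathcal A_t}m_tZ(\hat x_{t+1}).$$
By (7), the right side has expectation at most $\mathbb E[\mathbf 1_{\mathcal A_t}m_t(Z(x_t)+\gamma\mathcal E)]$. Telescoping, with $Z(x_0)=0$ and (14), yields
$$\sum_t\mathbb E[\mathbf 1_{\mathcal A_t\cap\mathcal J_t}m_t]\le8\mathcal E.$$
By (8) and (14), we also have $\sum_t\mathbb E[\mathbf 1_{\mathcal A_t\cap\mathcal B_t}m_t]\le4P\Delta/\gamma$.

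If $m_{T-1}>4\mathcal E$, then either $\mathcal A_{T-1}$ holds, or $\mathcal A_t$ holds at the first failing round $t<T-1$. Thus, pathwise,
$$m_{T-1}\le4\mathcal E+\frac1T\sum_{t<T}\mathbf 1_{\mathcal A_t}\Phi_t+\sum_{t<T}\mathbf 1_{\mathcal A_t}(\mathbf 1_{\mathcal J_t}+\mathbf 1_{\mathcal B_t})m_t.$$
Taking expectations gives $\mathbb Em_{T-1}\le4\Delta/(\gamma T)+12\mathcal E+4P\Delta/\gamma$, which is (9).

**Part 1.** Put $c=\sqrt\beta/30$, so that $\gamma=c\Delta/(TR)$. Since $R_0\ge\sqrt{L\Delta v/T}$, the three terms of $R$ give, in order,
$$\gamma^2LvT\le c^2\Delta,\qquad\gamma^3L^2wT\le c^3\Delta,\qquad a\kappa\le c^2.$$
As $w\ge L\Delta$, the second inequality gives $\gamma L\le c$. Together with the third, this proves (5). We also obtain
$$\gamma\mathcal ET\le210c^2\Delta\le\Delta,\qquad TP\le256c^2.\tag{15}$$
Every term of (9) is therefore $\mathcal O(\Delta/(\gamma T))=\mathcal O(R/\sqrt\beta)$.

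**Part 2.** Let $\mathcal A_t'$ be the event that no round before $t$ fails, and let $\Omega=\mathcal A_{T-1}'$. Repeat the telescoping of $Z$ with $\mathcal A_t'$ in place of $\mathcal A_t$ and with $1$ in place of $m_t$. This gives $\sum_{t<T}\mathbb P(\mathcal A_t'\cap\mathcal J_t)\le2\gamma\mathcal ET/\Delta$. By (8) and (15), $\mathbb P(\Omega^c)\le676c^2\le\beta$.

Telescoping (6) on the same events gives $\frac\gamma2\sum_{t<T}\mathbb E[\mathbf 1_{\mathcal A_t'}\Phi_t]\le\Delta+\gamma\mathcal ET\le2\Delta$. The claim follows because $\Omega\subseteq\mathcal A_t'$ for all $t<T$.

**Part 3.** Here every round is regular and $\hat x_{t+1}=x_{t+1}$. From (6), (15) and $\rho_t\le1+F(x_t)/\Delta$,
$$\mathbb E[\Delta+F(x_{t+1})]\le\Big(1+\frac1{2T}\Big)\mathbb E[\Delta+F(x_t)]-\frac\gamma2\mathbb E\Phi_t.$$
Hence $\mathbb E[\Delta+F(x_t)]\le2\sqrt e\,\Delta\le4\Delta$ for $t\le T$. Summing gives $\frac\gamma2\sum_{t<T}\mathbb E\Phi_t\le3\Delta$. $\square$

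### E. Proof of Corollary 1

Both measures are at most $\|\nabla f(x_0)\|^2\le2L\Delta$, so we may assume $R_1\le L\Delta$. Since $C(4G)\Delta\le V\le Qw$,
$$\frac\Delta T\sqrt{\frac{LC(4G)}Q}\le\frac{\sqrt{L\Delta w}}T=R_1\sqrt{\frac{R_1}{L\Delta}}\le R_1.\tag{16}$$
For $p=1$, this says that $R_2\le R_1$, and part 3 of Theorem 2 applies. Part 3 also covers $C_0=0$.

Otherwise take $U=\max\{4G,(STV/C_0)^{1/p}\}$. Then $\kappa\le C(4G)+2C_0^{1/p}(STV)^{1-1/p}$, and we apply (16) and part 1 of Theorem 2. Finally, $V\le200^{p-1}V_p$ for $G=50H$, and $V\le8^{p-1}(D+C_0n^{p-1}H^p)$ for $G=2nH$. $\square$

### F. Proof of Theorem 3

We construct planar problems and lift them to $\mathbb R^3$. The letter $K$ denotes numerical constants that may change from line to line. Put
$$A:=H/10,\qquad V_0:=D+C_0A^p\ge10^{-p}V_p.$$
Let $\omega_i=\lceil n/2\rceil/\lfloor n/2\rfloor$ for $i\le\lfloor n/2\rfloor$, and $\omega_i=-1$ otherwise. Then $\sum_i\omega_i=0$ and $1\le|\omega_i|\le2$.

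**Lemma 4.** Let $h_1,\dots,h_n$ be $(L/24)$-smooth on $\mathbb R^2$, with average $h$. Suppose that
$$h_i(0)=0,\qquad h_i\ge-A,\qquad h\ge-\Delta,\qquad h_i\le18h+3H.\tag{17}$$
Then there are $L$-smooth functions $f_i$ on $\mathbb R^3$ with $F(0)\le\Delta$, $\sigma_f^\star\le\sigma$ and comparable gaps, such that
$$\nabla f_i(x,0)=(\nabla h_i(x),0),\qquad u_i(x,0)\ge h_i(x)+2A\ge A.$$

*Proof.* Let $\lambda=L/24$ and $\vartheta=\sqrt{\lambda/A}$.

If $\sigma\ge\Delta$, set $f_i(x,s)=h_i(x)+2A\omega_i\sin^3(\vartheta s)$. This function is $12\lambda$-smooth, $f=h$, and $f_i^\star\in[-5A,-2A]$. Thus $F(0)\le\Delta$ and $\sigma_f^\star\le5A\le\sigma$. On $X$ we have $h\le2\Delta$, so $u_i\le h_i+9A\le50H$.

If $\sigma<\Delta$, set $f_i(x,s)=\Gamma_{A,3A}\big(h_i(x)+A+3A\cos^2(\vartheta s)\big)$. The inner function is nonnegative and $6\lambda$-smooth, so $f_i$ is $L$-smooth by Lemma 1. All the $f_i$ attain their minimum $0$ at $(0,\pi/(2\vartheta))$, so $\sigma_f^\star=0$. Also $f_i(x,0)=h_i(x)+2A$, so $F(0)=2A\le\Delta$. Finally, $h_i-A\le f_i\le h_i+4A$. On $X$ this gives $h\le2\Delta+A$, and hence $u_i\le50H$.

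In both cases the two displayed relations follow from the formulas. $\square$

We start at the origin, put no noise in the third coordinate, and use exact gradients off the plane $s=0$. FedAvg then stays in that plane and runs on the $h_i$. Variance $V_0$ is permitted everywhere on the plane.

For $Y\ge1$, let $\chi$ be the $C^1$ ramp with $\chi(y)=y$ for $y\le Y$ and $\chi'(y)=(Y+1-y)_+$ for $y>Y$. Define
$$\phi(y,z):=\frac{z^2}2-\chi(y)+32(1+\sin y)\frac{z^2}{1+z^2}.$$
Its gradient is Lipschitz, with a constant independent of $Y$.

Steps 1 and 2 treat all schedules with $\alpha_t\le10^3/(LQ)$, and Step 3 treats larger constant stepsizes. Let $b=1/200$. Fix $\mu\le L/24$, a small numerical multiple of $L$, so that $\mu\phi$ is $(L/24)$-smooth and $\theta_t:=\mu\alpha_tQ\le b/40$ in Steps 1 and 2.

#### Step 1: the terms $R_0$ and $R_1$

The function $\phi$ slopes down in $y$, but its periodic barriers can be passed only while $z$ is small. We show that heterogeneity or noise rarely keeps $z$ small for long enough.

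For $\epsilon>0$, let $h(x)=(\epsilon^2/\mu)\phi(\mu x/\epsilon)$, and write $x^{(2)}$ for the second coordinate of $x$. Consider two instances.

- **(H)** Gradients are exact, and $h_i(x)=h(x)+\omega_i\zeta x^{(2)}$ with $\zeta^2=\mu H/40$. Put $(v_0,w_0)=(I_S\zeta^2/S,\ \zeta^2)$.
- **(N)** All $h_i=h$, and the oracle adds independent $N(0,V_0)$ noise to the second coordinate. Put $(v_0,w_0)=(V_0/(SQ),\ V_0/Q)$. We omit this instance if $V_0=0$.

Suppose that
$$\epsilon^2(Y+1)/\mu\le\Delta/20.\tag{18}$$
Then $h\ge\frac\mu2(x^{(2)})^2-\frac\Delta{20}$, while $|\omega_i\zeta x^{(2)}|\le\frac\mu2(x^{(2)})^2+\frac H{20}$. These two bounds imply (17).

We work in the coordinates $(y,z)=\mu x/\epsilon$, in which the local stepsize is $\eta_t=\theta_t/Q$. Put $\hat v=v_0/\epsilon^2$ and $\hat w=w_0/\epsilon^2$. We have
$$\|\nabla\phi(y,z)\|\ge1/8\qquad\text{whenever }y\le Y.\tag{19}$$
Indeed, $|\partial_z\phi|\ge|z|$ everywhere, and $|\partial_y\phi|\ge1/2$ if $y\le Y$ and $|z|\le1/8$.

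*Blocks.* Call $\theta_t$ the length of round $t$. Cut the rounds into consecutive blocks, ending each block as soon as its total length reaches $b$. The blocks are deterministic and have length at most $2b$. Only the last can be shorter than $b$.

Call a round *open* if more than $3/4$ of its $SQ$ queries have $|z|\le1$. Call a block *good* if its open rounds have total length above $b/2$. Let $N$ be the number of good blocks.

Since $|\partial_y\phi|\le33$, all iterates in a block have $y$ within $1/3$ of its value at the start of the block. Suppose a block starts at $y\le2\pi k$ and ends at $y>2\pi k$, for an integer $k$. Then $\cos y\ge1/2$ throughout the block. So $-\partial_y\phi\le1$ at every query, and $-\partial_y\phi\le-7$ at queries with $|z|>1$.

In such a block, an open round raises the server's $y$ by at most $\theta_t$, and any other round lowers it by at least $\theta_t$. If the block has length at least $b$, it must therefore be good. Induction over the blocks gives
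$$y_t\le2\pi N+1/3\qquad\text{for all }t\le T.\tag{20}$$

*The $z$-coordinate.* A local step has the form $z\mapsto(1-\eta_t)z-\eta_t(\iota+e)$, where $|e|\le64$. The input $\iota$ equals $\omega_i\sqrt{\hat w}$ in (H) and is $N(0,Q\hat w)$ in (N). For rounds $t_0\le t$ in the same block, unrolling gives
$$z_{i,t}^\ell=c'z_{t_0}-\sum_{s=t_0}^{t-1}W_s-W_{i,t}^\ell+e',\qquad|e'|\le128b<1,\tag{21}$$
with $c'$ deterministic. Here $W_s$ is $\eta_s/S$ times a weighted sum of the $SQ$ inputs of round $s$. Likewise, $W_{i,t}^\ell$ is $\eta_t$ times a weighted sum of the first $\ell$ inputs of client $i$ in round $t$. All weights are deterministic, do not depend on the client, and lie in $[1/2,1]$.

The $W$-variables in (21) are independent of each other and of $\mathcal F_{t_0}$. Each $W_s$ is centered, with variance at least $\theta_s^2\hat v/4$.

*First estimate.* We claim that
$$\mathbb P(\text{round }t\text{ is open})\le K/(\theta_t\sqrt{\hat w}).\tag{22}$$
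In (H), an open round has a client with $|z|\le1$ at two steps that are at least $\lfloor3Q/4\rfloor\ge Q/2$ apart. Unrolling between these steps gives $\theta_t\sqrt{\hat w}/4\le3$. So a round can be open only if $\theta_t\sqrt{\hat w}\le12$, and (22) follows.

In (N), at least $1/12$ of the queries of an open round have both $\ell\ge Q/2$ and $|z|\le1$, because $\lceil Q/2\rceil\le2Q/3$. For $\ell\ge Q/2$, the variable $W_{i,t}^\ell$ is Gaussian with variance at least $\theta_t^2\hat w/8$. Now (21) with $t_0=t$ and Markov's inequality give (22).

By (22), the expected open length of a block with $m$ rounds is at most $Km/\sqrt{\hat w}$. Hence
$$\mathbb P(\text{the block is good})\le Km/\sqrt{\hat w}.\tag{23}$$

*Second estimate.* Assume $\hat v>0$. Call a round *eligible* if we are in (N) or if $\theta_t\sqrt{\hat w}\le12$. Only eligible rounds can be open. For eligible $s$, the variable $W_s$ is Gaussian in (N) and bounded by $24$ in (H).

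A sum of such independent variables with total variance $\Sigma^2$ falls in any given interval of length $4$ with probability at most $K/\Sigma$. This is immediate for Gaussians. In the bounded case it follows from the Berry–Esseen theorem [18, Ch. XVI], which bounds the Kolmogorov distance of the sum to $N(0,\Sigma^2)$ by $K\sum_s\mathbb E|W_s|^3/\Sigma^3\le24K/\Sigma$.

Fix a round $t_0$ in the block, and consider the eligible rounds $t\ge t_0$ of the block. Those for which $[t_0,t)$ has eligible length below $b/20$ have total length at most $b/10$. For each of the others, Cauchy–Schwarz shows that the eligible $W_s$ in (21) have total variance at least $\hat v(b/20)^2/(4m)$. Conditioning on the remaining $W$-variables gives
$$\mathbb P_{t_0}(|z_{i,t}^\ell|\le1)\le K\sqrt{m/\hat v}.$$
By Markov's inequality, such a round is open with conditional probability at most $K\sqrt{m/\hat v}$. A second use of Markov's inequality gives
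$$\mathbb P_{t_0}\big(\text{the open length from }t_0\text{ to the end of the block is at least }b/5\big)\le K\sqrt{m/\hat v}.$$
In a good block the open length reaches $b/5$, with overshoot at most $b/40$, and afterwards gains another $b/5$. Apply the last bound at the start of the block, and again just after the round in which $b/5$ is first reached. This yields
$$\mathbb P(\text{the block is good})\le Km/\hat v.\tag{24}$$

*Choice of parameters.* Summing (23) and (24) over the blocks gives $\mathbb EN\le K_1T/\max\{\hat v,\sqrt{\hat w}\}$. The numerical constant $K_1$ does not depend on $Y$ or $\epsilon$. Take
$$Y=1+\frac{4\pi K_1T}{\max\{\hat v,\sqrt{\hat w}\}},\qquad\epsilon^2=c\min\left\{L\Delta,\ \max\left\{\sqrt{\frac{L\Delta v_0}T},\Big(\frac{L^2\Delta^2w_0}{T^2}\Big)^{1/3}\right\}\right\}.$$
Then $\epsilon^2(Y+1)=2\epsilon^2+4\pi K_1T\min\{\epsilon^4/v_0,\ \epsilon^3/\sqrt{w_0}\}$, so (18) holds for a small numerical $c$.

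By Markov's inequality, (19) and (20), with probability at least $1/2$ we have $\|\nabla f(x_t)\|\ge\epsilon/8$ for all $t<T$. The better of (H) and (N) gives the lower bound $c_p\min\{L\Delta,R_0+R_1\}$.

#### Step 2: the term $R_2$

For $p=1$ this term is redundant by Corollary 1, and for $C_0=0$ it vanishes. So let $p>1$ and $C_0>0$. We arrange for one client to diverge before the server reaches the end of a slope.

Put $\nu=(p-1)/2$, $M=8/(1-2^{-\nu})$ and $\epsilon^2=c\min\{L\Delta,R_2\}$, where $c$ is small depending on $p$. In unscaled coordinates, let every $h_i$ equal
$$h(y,z)=\frac\mu2z^2-\frac{\epsilon^2}\mu\chi(\mu y/\epsilon),\qquad Y=\frac{\mu\Delta}{20\epsilon^2}\ge1.$$
Then $h\ge\mu z^2/2-\Delta/10$. Hence (17) holds, and $u_i\ge\mu z^2/2+A$ after lifting.

The oracle is exact in $y$. Thus $\|\nabla f(x_t)\|\ge\epsilon$ as long as $\epsilon^2Q\sum_{s<t}\alpha_s\le\Delta/20$. If this inequality holds at $t=T$, exact gradients already prove the claim. Otherwise let $T'\le T$ be the first index at which it fails, and put
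$$\bar\alpha=\frac{\Delta}{40QT\epsilon^2},\qquad\Sigma=\sum_{s<T'}\alpha_s^2,\qquad r^2=4SQT\bar\alpha^2V_0,$$
$$\bar a=\mu\bar\alpha^2Q,\qquad U_0=\frac{\mu r^2}2=2ST\bar aV_0.$$
Since $\sum_{s<T'}\alpha_s\ge2T\bar\alpha$, we have $\Sigma\ge4T\bar\alpha^2$ and $\mu\bar\alpha Q\le1$.

Also $\bar a=\mu\Delta^2/(1600QT^2\epsilon^4)$. For small $c$, the bound $\epsilon^2\le cR_2$ therefore gives
$$\bar aC_0U_0^{p-1}=\bar a^pC_0(2STV_0)^{p-1}\ge32M^2.\tag{25}$$
In particular $C_0U_0^p\ge U_0/\bar a\ge V_0\ge C_0A^p$. So $U_0\ge A$, and $\mu^2r^2=2\mu U_0\ge\epsilon^2$.

*The oracle in $z$.* Each sample of round $t$ carries a mark and an independent uniform variable. The mark is nonzero with probability $q_t=\min\{1,\alpha_t^2/(SQ\Sigma)\}$, and then equals $\pm r/\alpha_t$ with a fair sign.

If $|z|<r$, the oracle returns $\mu z$ plus the mark. Its variance is at most $r^2/(SQ\Sigma)\le V_0$.

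If $|z|=kr$ with $k\ge1$, put
$$\psi=\operatorname{sgn}(z)\frac{Mr}{\bar\alpha Q}k^{1+\nu},\qquad\tau=\frac{k^{-2\nu}}{4Q}.$$
Using the uniform variable, the oracle returns $-\psi$ with probability $1-\tau$, and the *exceptional* value $-\psi+(\mu z+\psi)/\tau$ otherwise. It is unbiased. Since $|\mu z|\le|\psi|$, (25) shows that its variance is at most
$$4\psi^2/\tau=32M^2U_0k^{2p}/\bar a\le C_0(U_0k^2)^p\le C_0u_i^p.$$
Assumption 2 therefore holds.

*The trigger.* The probabilities $q_t$ of the $SQT'$ queries before round $T'$ sum to $1$, and each is at most $1/2$. Rounds with $\alpha_t<\bar\alpha$ account for at most $1/4$ of this sum.

Consider the event that exactly one of these queries has a nonzero mark, and that it occurs at a step $\ell<Q/2$ of a round $t_*$ with $\alpha_{t_*}\ge\bar\alpha$. Using $1-q\ge4^{-q}$ on $[0,1/2]$, its probability is at least $\frac34\cdot\frac12\cdot\frac14=\frac3{32}$. On this event the marked client jumps from $z=0$ to $k=1$, with at least $\lfloor Q/2\rfloor$ steps left. The other sampled clients finish the round at $z=0$.

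*Divergence.* Until an exceptional value occurs, each remaining step of the marked client increases $k$ by at least $(M/Q)k^{1+\nu}$. Going from $2^j$ to $2^{j+1}$ thus takes at most $1+Q2^{-j\nu}/M$ steps.

Let $j_1=\lceil(2/\nu)\log_2Q\rceil$. If $Q_p$ is large, the level $2^{j_1}$ is reached within $Q/8+j_1\le Q/4$ steps. From there on $k^{\nu/2}\ge Q$, so each step replaces $k$ by at least $k^{1+\nu/2}$. After $\lfloor Q/8\rfloor$ further steps,
$$k\ge2^{(1+\nu/2)^{\lfloor Q/8\rfloor}}\ge S(ST)^{1/(p-1)},$$
by the assumption $Q\ge Q_p\ln\ln(16ST)$.

The next server iterate then has $k\ge(ST)^{1/(p-1)}\ge1$. Absent exceptional values, all later steps move $z$ away from zero on the same side, and all later queries have $\tau\le1/(4SQT)$. A union bound along this path shows that an exceptional value occurs with conditional probability at most $\frac14+\frac14$.

So with probability at least $3/64$, the $y$-derivative has size $\epsilon$ for $t\le t_*$, and the $z$-derivative has size at least $\mu r\ge\epsilon$ for $t_*<t<T$. This gives the lower bound $c_p\min\{L\Delta,R_2\}$. Choosing the better instance from Steps 1 and 2 proves the theorem when $\alpha_t\le10^3/(LQ)$.

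#### Step 3: large constant stepsizes

If $\alpha\ge2/L$, take $f_i(x)=L\|x\|^2/2$, exact gradients and $f(x_0)=\Delta$. Since $|1-\alpha L|\ge1$, the squared gradient norm never falls below $2L\Delta$.

Now let $10^3/(LQ)<\alpha<2/L$. Put $\lambda=L/72$, $r^2=\Delta/(10\lambda)$ and $\varsigma_i=\operatorname{sgn}\omega_i$. Use exact gradients of
$$h_i(y,z)=\frac\lambda2\big[(\varsigma_iz-r)^2+(y+r-\varsigma_iz)^2\big]-\lambda r^2.$$
The Hessian has eigenvalues in $[\lambda/3,3\lambda]$, and the minimizer is $(0,\varsigma_ir)$. Any two minimizers are within $2r$ of each other. Hence $h_i+\lambda r^2\le18(h_j+\lambda r^2)+12\lambda r^2$ for all $i,j$, and (17) holds.

A local run shrinks the distance to the client's minimizer by a factor $(1-\alpha\lambda/3)^Q\le e^{-1000/216}<1/50$. The rectangle $\{|y|\le r/8,\ |z|\le9r/8\}$ is therefore invariant under every local run, and hence under averaging.

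The mean $\bar\varsigma$ of the $\varsigma_i$ satisfies $|\bar\varsigma|\le1/3$. On the rectangle, $\partial_yh=\lambda(y+r-\bar\varsigma z)\ge\lambda r/2$. Thus $\|\nabla f(x_t)\|^2\ge L\Delta/2880\ge\mathcal R_p/2880$ for all $t$. $\square$
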